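# The Price of Choosing a Proxy for Aggregation Queries with Expensive Predicates

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheap proxy models can steer a sampler toward the records that satisfy an expensive predicate. Often several proxies are available, and the sampler must learn from its own oracle calls which one, or which combination, to follow. The ABae system offers procedures for this, but its analysis covers only a fixed stratification.

We determine the cost of this choice for **every** family of proxies, up to absolute constants. We consider `AVG` queries with a bounded statistic, a budget of $N$ oracle calls, and positive rate at least $\rho$, where $\rho\le1/2$. Let $n=\rho N$. Suppose the best sampler in the family has variance at most $v/n$, where $1/n\le v\le1$. Then the minimax mean squared error is of order
$$\min\Big\{\frac{D(nv)}{n^2},\ \frac1n,\ \frac{\sqrt{v/\rho}}{n}\Big\}.$$
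Here $D$ is the size of the largest random sample that the family can overfit with a small filter. The lower bound holds for all adaptive algorithms. A two-stage algorithm with a uniform pilot attains it, with computation left unrestricted.

For $M$ uncalibrated proxies and $v=1/n$, the price $D$ is of order $\log M/\log\log M$ for selection, $\sqrt M$ for a maximum, and $M$ for a minimum or a logistic regression. For a product it is infinite already at $M=2$.

## 1 Introduction

Many analyses need an average over a small part of a large, unstructured dataset. For example, an ecologist may ask for the mean pitch of the owl calls in a year of audio:

```
SELECT AVG(pitch) FROM clips WHERE contains_owl(clip)
```

Each evaluation of the predicate needs a large model or an expert. The ecologist also has many cheap detectors, but does not know which are useful or what their scores mean.

Kang et al. [1] designed ABae for such queries. It stratifies by one proxy, runs a pilot, and allocates the remaining budget from the pilot's estimates. With several proxies, it selects one, fits a logistic regression, or combines scores by maxima and products. Its authors prove an $O(1/N)$ mean squared error (MSE) for a fixed stratification. They leave finite-sample bounds open, and suggest that a bandit algorithm might do better at finite budgets.

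However, uniform sampling also has rate $O(1/N)$. The rate does not say how much of a good proxy's benefit survives when the proxy must be found first. Guarantees for adaptive importance sampling [8, 9] do not settle this either, since they fix a parametric family and let the budget grow.

We answer the question with one quantity. Draw $m$ records at random, and look for a thresholded proxy that should have caught at most $\kappa$ of them but catches more than one percent. The *overfitting number* $D(\kappa)$ is the largest $m$ at which this succeeds on average, for some distribution of scores.

Put $\kappa=nv\ge1$. A sampler that is told the best proxy and its calibration has variance at most $\kappa/n^2$. We show that, in the worst case, **not being told replaces $\kappa$ by $D(\kappa)$**, unless uniform sampling is already better. For $M$ proxies with unknown monotone calibrations we obtain the following values.

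| Use of the proxies | Order of $D(\kappa)$ |
|---|---|
| One proxy | $\kappa$ |
| Select the best | $\kappa+\dfrac{\ln M}{\ln(e+\kappa^{-1}\ln M)}$ |
| Maximum (ABae's disjunction rule) | $\kappa+\sqrt{M\kappa}$ |
| Minimum, or logistic regression on raw scores | $\kappa+M$ |
| Product, $M\ge2$ (ABae's conjunction rule) | $\infty$ |

**Table 1.** The price of each proxy family.

This paper makes three contributions, all in the setting stated in the abstract:

1. We prove a lower bound for every proxy family and every adaptive algorithm.
2. We give a two-stage algorithm, LADDER, that matches it without knowing $\rho$ or $v$. Thus bandit algorithms improve the minimax error by at most a constant factor.
3. We compute Table 1. We also show that two features of ABae, a fixed number of quantile strata and commitment to one proxy, each lose an unbounded factor.

## 2 Overview and Query Semantics

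### 2.1 Overview

**Target setting.** A dataset $\mathcal D$ is a finite set of records, with uniform distribution $U$. A record $x$ has a vector of proxy scores $z(x)\in\mathcal Z$, a predicate value $O(x)\in\{0,1\}$, and a statistic $f(x)\in[-1,1]$. The positive rate and the answer are
$$p=\mathbb E_U[O]>0,\qquad \mu=\mathbb E_U[Of]/p.$$
An algorithm sees all scores and makes at most $N$ oracle calls. Each call reveals $O(x)$ and $f(x)$ for a record of its choice. It may be randomized and fully adaptive. Our lower bounds hold even if $f$ is visible for free.

**Proxies.** A *proxy family* is any nonempty set $\mathcal H$ of functions $h:\mathcal Z\to\mathbb R$. A *filter* is a set $\{h\ge t\}$ with $h\in\mathcal H$ and $t\in[-\infty,\infty]$. In particular, $\emptyset$ and $\mathcal Z$ are filters. We also view filters as sets of records.

### 2.2 Examples

Let $\mathcal Z=[0,1]^M$, and let $\varphi_1,\dots,\varphi_M$ range over the nondecreasing maps $[0,1]\to[0,1]$. The families in Table 1 are
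$$\{z_i\},\qquad\{\max_i\varphi_i(z_i)\},\qquad\{\min_i\varphi_i(z_i)\},\qquad\{\langle w,z\rangle\},\qquad\{\textstyle\prod_i\varphi_i(z_i)\}.$$
If the $\varphi_i$ are fixed in advance, a maximum or product is just one proxy.

### 2.3 Query Formalism

A *design* is a density $q:\mathcal D\to(0,\infty)$, with $\mathbb E_U[q]=1$, that is a nondecreasing function of some $h\in\mathcal H$. Define
$$V=\inf_{q}\ \frac1p\,\mathbb E_U\Big[\frac{O\,(f-\mu)^2}{q}\Big].$$
Then $V/(pN)$ is the asymptotic variance of the ratio estimator under the best design in hindsight.

To compare with [1], suppose $q$ gives a fraction $T_k$ of the budget to the $k$th of $K$ equal strata. In the notation of that paper, its variance is
$$\sum_k \frac{w_k^2\,\big(\sigma_k^2+(\mu_k-\mu)^2\big)}{p_kT_kN}.$$
When the stratum means agree, this is the objective of their Propositions 1 and 2.

Let $\mathrm{MSE}^*(N,\rho,v)$ be the infimum over algorithms of the worst-case value of $\mathbb E(\hat\mu-\mu)^2$, taken over all datasets with $p\ge\rho$ and $V\le v$.

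**Overfitting number.** For a finitely supported distribution $R$ on $\mathcal Z$, and independent $y_1,\dots,y_m\sim R$, let
$$\operatorname{fit}(R,m,\alpha)=\frac1m\,\mathbb E\max_{\text{filters }A:\ R(A)\le\alpha}\#\{i:y_i\in A\}.$$
Fix $\theta=1/100$. For $\kappa\ge1$, define
$$D(\kappa)=\sup\{m\ge1:\ \operatorname{fit}(R,m,\kappa/m)>\theta\text{ for some }R\}.$$
The filter $\mathcal Z$ shows that $D(\kappa)\ge\lfloor\kappa\rfloor$.

## 3 Algorithm Description and Query Processing

**Overview.** LADDER never commits to a proxy. It keeps strata $X_0,X_1,\dots$ with $U(X_j)\le2^{-j}$. In each pass over part of the pilot, a promising portion of every stratum moves up one level and the rest moves down. Later passes can therefore repair earlier mistakes.

**Formal description.** Let $b=\lfloor N/4\rfloor$ and $T=\lceil50\ln N\rceil$.

> **Algorithm 1: LADDER**
>
> 1. *(Stage 1.)* Query $3b$ uniform draws, with replacement, in three groups of $b$.
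> 2. Let $\tilde\mu$ be the mean of $f$ over the positive draws of group 1, or $0$ if there are none. Put $g=O(f-\tilde\mu)^2/4$. *Mark* each draw $x$ in groups 2 and 3 independently with probability $g(x)$.
> 3. Start with $X_0=\mathcal D$ and all other strata empty. For $i=T,T-1,\dots,1$:
>    - Take a batch of $\lfloor b/(i(i+1))\rfloor$ unused draws from group 2.
>    - Using this batch, compute $C_j=\text{SPLIT}(X_j,2^{-j})$ for all $j$.
>    - Simultaneously move each $C_j$ to stratum $j+1$ and each $X_j\setminus C_j$ to stratum $\max(j-1,0)$.
> 4. Let $Z_j$ count the marked draws of group 3 in $X_j$. Give the nonempty strata probabilities $\pi_j\propto\sqrt{2^{-j}(Z_j+1)}$. Set $\hat q=\pi_j/U(X_j)$ on $X_j$, and $\bar q=(1+\hat q)/2$.
> 5. *(Stage 2.)* Query $b$ independent draws from the density $\bar q$. Return $\hat\mu=\sum(Of/\bar q)\big/\sum(O/\bar q)$, or $0$ if no draw is positive.

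The batches fit in group 2 because $\sum_i1/(i(i+1))\le1$.

**Splitting a stratum.** SPLIT mixes marked draws with simulated ones, and takes the union of all small filters that fit the mixture best. It makes no oracle calls.

> **Algorithm 2: SPLIT$(X,w)$, where $U(X)\le w\le1$**
>
> 1. Let $x_1,\dots,x_k$ be the batch's marked draws in $X$. If $k=0$, return $\emptyset$.
> 2. Let $R$ be the distribution that equals $U/w$ on $X$ and spreads its remaining mass evenly over $\mathcal D\setminus X$. Note that $R\le U/w$ everywhere.
> 3. Among the finitely many $R$-masses of filters, let $a$ be the largest with $\operatorname{fit}(R,k,a)\le\theta$. (The value $0$ qualifies.) Let $\mathcal A$ be the filters of $R$-mass at most $a$.
> 4. Draw $l$ uniformly from $\{1,\dots,k\}$, and draw $y_{l+1},\dots,y_k$ independently from $R$.
> 5. Let $B$ be the union of all $A\in\mathcal A$ that contain the largest number of entries of $(x_1,\dots,x_{l-1},y_{l+1},\dots,y_k)$.
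> 6. Return $B\cap X$ if $R(B)\le1/4$, and $\emptyset$ otherwise.

The output has $U$-mass at most $w/4$. After a pass, stratum $j\ge1$ therefore has mass at most $2^{-(j-1)}/4+2^{-(j+1)}=2^{-j}$, as required.

## 4 Theoretical Analysis

We state the main theorem, prove the lower bound, and then analyze LADDER.

### 4.1 Notation and Preliminaries

The symbols $\lesssim$ and $\asymp$ hide absolute constants, which do not depend on $\mathcal H$. We use two elementary facts.

First, $\operatorname{fit}(R,m,\alpha)$ is nondecreasing in $\alpha$ and nonincreasing in $m$. For the latter, apply the best filter for a large sample to a random subsample.

Second, for $Z\sim\mathrm{Bin}(b,r)$,
$$r\,\mathbb E\frac1{Z+1}=\frac{1-(1-r)^{b+1}}{b+1}\le\frac1{b+1}.\tag{1}$$

### 4.2 The Minimax Error

**Theorem 1.** *Let $\mathcal H$ be any proxy family. Let $N\ge4$, $0<\rho\le1/2$, $n=\rho N$, $1/n\le v\le1$ and $\kappa=nv$. Then*
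$$\mathrm{MSE}^*(N,\rho,v)\asymp\frac{\min\{D(\kappa),\ n,\ \sqrt{N\kappa}\}}{n^2}.$$
*LADDER attains the upper bound for all such $\rho$ and $v$ simultaneously.*

The last two terms of the minimum are guarantees that uniform sampling already has.

### 4.3 The Lower Bound

The idea is to hide the answer in random records that happen to fit inside a small filter. The proxy behind that filter is excellent in hindsight, but finding some of these records gives little help in finding the others.

**Construction.** Let $m=\lfloor\min\{D(\kappa),n,\sqrt{N\kappa}\}\rfloor\ge1$ and $\alpha=\kappa/m$. By monotonicity, some $R$ has $\operatorname{fit}(R,m,\alpha)>\theta$. Put $c=2\cdot10^6$, $L=cN$ and $P=\lceil4cn\rceil$.

The dataset has $P$ filler records with $O=1$ and $f=0$. It also has $L$ pairs of records, each with one record of value $f=1$ and one of value $f=-1$. Every filler and every pair receives an independent score vector from $R$.

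Independently of the scores, choose a uniformly random tuple of $m$ distinct *special* pairs. Let $A$ be a filter with $R(A)\le\alpha$ that contains the most special pairs, chosen as a function of their scores alone. Call the special pairs in $A$ *active*, and let $I$ be their number. Then $\mathbb EI>\theta m$.

In each active pair, a fair coin chooses one record to be positive. All other paired records are negative. Thus $\mu=S/(P+I)$, where $S$ is a sum of $I$ independent signs.

**The dataset usually belongs to the class.** We always have
$$p\ge\frac P{2L+P}\ge\frac{2\rho}{1+2\rho}\ge\rho.$$
Let $u=U(A)$. The scores of nonspecial records are independent of $A$, and $m^2\le N\kappa$. Hence $\mathbb Eu\le\alpha+m/L\le2\alpha$.

If $u=0$, then $V=0$. Otherwise the design $q=\frac12+\frac{1_A}{2u}$ gives $V\le8mu/P+2\mu^2$. Using $m\le n$ and $v\ge1/n$, we get
$$\mathbb EV\le\frac{16\kappa}P+\frac{2m}{P^2}\le\frac{5v}c.$$
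So $\Pr(V>v)\le5/c$.

**Few special pairs are found.** We let a query reveal its whole pair, which has one of three states. Fix the scores and the algorithm's coins, and put $k=\lceil\theta m/4\rceil$.

For each word $s$ of $k-1$ states, consider a fictitious run. In it, the $j$th special pair touched has state $s_j$, and nonspecial pairs are negative. The run stops when it touches a $k$th special pair.

The answers in this run depend on the special set only through which touched pairs belong to it. Each newly touched pair is therefore special with conditional probability at most $m/(L-N)$. So the run reaches $k$ special pairs with probability at most $\binom Nk\big(m/(L-N)\big)^k$.

Until its $k$th special pair, the real run agrees with one of the fictitious runs. It thus touches $k$ special pairs with probability at most
$$3^k\Big(\frac{em}{k(c-1)}\Big)^k\le\Big(\frac{12e}{\theta(c-1)}\Big)^k\le\frac\theta4.$$

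**The remaining signs are unknown.** Since $I\le m$ and $\mathbb EI>\theta m$, we have $\Pr(I\ge\theta m/2)\ge\theta/2$. So with probability at least $\theta/4$, the number $\ell$ of untouched active pairs exceeds $\theta m/4$.

Condition on the scores, the special pairs, the algorithm's coins and its transcript. The output is now fixed, while the $\ell$ untouched signs are still independent and fair. Their sum $S'$ satisfies $\mathbb ES'^4\le3\ell^2$. The Paley–Zygmund inequality gives $\Pr(|S'|\ge\sqrt{\ell/2})\ge1/12$. By symmetry, $S'$ is at least that far from any fixed number with probability at least $1/24$.

Finally, $P+I\le6cn$. With probability at least $\theta/96-5/c\ge10^{-4}$, the dataset is therefore in the class and
$$(\hat\mu-\mu)^2\ge\frac{\theta m}{8(6cn)^2}.$$
Some dataset in the class thus has MSE $\gtrsim m/n^2$. ∎

### 4.4 Understanding LADDER

Throughout Propositions 1–3, we condition on $\tilde\mu$. We fix an integer $m$ and a number $\alpha\in(0,1]$ such that
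$$\operatorname{fit}(R,m,\alpha)\le\theta\quad\text{for every }R.\tag{2}$$
The algorithm does not know $m$ or $\alpha$. Define
$$G(X)=\mathbb E_U[g1_X],\qquad\beta(u)=\min_{\text{filters }A:\ U(A)\le u}G(\mathcal D\setminus A),\qquad W=\inf_{\text{designs }q}\mathbb E_U[g/q].$$

We first show that one split loses little more than a much smaller filter does.

**Proposition 1.** *With a batch of $b'$ draws, the output $C$ of SPLIT$(X,w)$ satisfies*
$$\mathbb E\,G(X\setminus C)\le4\theta\,G(X)+4\beta(\alpha w)+\frac m{b'+1}.$$

*Proof.* Assume $G(X)>0$. We have $k\sim\mathrm{Bin}(b',G(X))$. By (1), the event $k<m$ contributes at most $G(X)\,\mathbb E[m/(k+1)]\le m/(b'+1)$.

Now condition on a value $k\ge m$. The $x_i$ are independent with law $\nu=G(\cdot\cap X)/G(X)$. Let $A^*$ attain $\beta(\alpha w)$. Then $R(A^*)\le\alpha$, so (2) and monotonicity give $A^*\in\mathcal A$.

For a list $Y$, let $F(Y)$ be the largest number of its entries in one member of $\mathcal A$. Let $B(Y)$ be the union of the maximizers. Appending a record raises the maximum exactly when the record lies in a maximizer:
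$$F(Y,x)=F(Y)+1\{x\in B(Y)\}.$$
Put $e_l=\mathbb EF(x_1,\dots,x_l,y_{l+1},\dots,y_k)$, where the $y_i$ are independent draws from $R$. The identity gives $e_l-e_{l-1}=\mathbb E[\nu(B)-R(B)\mid l]$. Averaging over $l$,
$$\mathbb E[\nu(B)-R(B)]=\frac{e_k-e_0}k\ge\nu(A^*)-\theta.$$
In both cases of the last step of SPLIT, $\nu(X\setminus C)\le4\big(1-\nu(B)+R(B)\big)$. Hence
$$\mathbb E\,\nu(X\setminus C)\le4\big(1-\nu(A^*)+\theta\big).$$
Multiplying by $G(X)$ completes the proof. ∎

Next, a good design supplies good filters at every scale.

**Proposition 2.** $\displaystyle\sum_{j\ge0}\sqrt{2^{-j}\beta(\alpha2^{-j})}\le5\sqrt{W/\alpha}.$

*Proof.* Fix a design $q$ that is nondecreasing in $h$. Let $r(x)$ be the fraction of records whose $h$-value is at least that of $x$, and let $u_j=\alpha2^{-j}$. The set $\{r\le u_j\}$ is a filter of mass at most $u_j$.

Put $E_0=\{r>u_0\}$ and $E_i=\{u_i<r\le u_{i-1}\}$. Then $\beta(u_j)\le\sum_{i\le j}G(E_i)$, and so
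$$\sum_j\sqrt{u_j\beta(u_j)}\le(2+\sqrt2)\sum_i\sqrt{u_iG(E_i)}.$$

Let $q^*$ be the nonincreasing rearrangement of $q$ on $(0,1)$. The numbers $Q_i=\int_{u_i/2}^{u_i}q^*$ sum to at most $1$. For $x\in E_i$ we have $q^*\ge q(x)$ on $(0,u_i)$, so $q(x)\le2Q_i/u_i$. By Cauchy–Schwarz,
$$\mathbb E_U[g/q]\ge\sum_i\frac{u_iG(E_i)}{2Q_i}\ge\frac12\Big(\sum_i\sqrt{u_iG(E_i)}\Big)^2.$$
Combine the two displays, use $(2+\sqrt2)\sqrt2<5$, and take the infimum over $q$. ∎

The passes contract a potential, so their errors do not accumulate. This is why the bound has no logarithmic loss.

**Proposition 3.** $\mathbb E\,\mathbb E_U[g/\hat q]\lesssim W/\alpha+m/N$.

*Proof.* Let $\Psi=\sum_j\sqrt{2^{-j}\,\mathbb EG(X_j)}$. Initially $\Psi\le1$. By subadditivity of the square root, the value after pass $i$ satisfies
$$\Psi'\le\sum_j\sqrt{2^{-j-1}\,\mathbb EG(X_j)}+\sum_j\sqrt{2^{1-j}\,\mathbb EG(X_j\setminus C_j)}.$$
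The batch is independent of the current strata, and its size $b'$ satisfies $b'+1\ge b/(i+1)^2$. Propositions 1 and 2 give
$$\Psi'\le\big(2^{-1/2}+\sqrt{8\theta}\big)\Psi+15\sqrt{W/\alpha}+5(i+1)\sqrt{m/b}.$$
The first coefficient is below $0.99$, and $0.99^T\le N^{-1/2}$. After the last pass, therefore,
$$\Psi\le N^{-1/2}+\sum_{i\ge1}0.99^{\,i-1}\Big(15\sqrt{W/\alpha}+5(i+1)\sqrt{m/b}\Big)\lesssim\sqrt{W/\alpha}+\sqrt{m/N}.$$

Condition on the final strata. Write $G_j=G(X_j)$ and $\Gamma=\sum_j\sqrt{2^{-j}G_j}$. Since $U(X_j)\le2^{-j}$,
$$\mathbb E_U[g/\hat q]\le\Big(\sum_j2^{-j/2}\sqrt{Z_j+1}\Big)\Big(\sum_j\frac{2^{-j/2}G_j}{\sqrt{Z_j+1}}\Big).$$
By Minkowski's inequality and (1), the two factors have $L^2$ norms at most $\sqrt b\,\Gamma+4$ and $\Gamma/\sqrt b$. Their product thus has conditional mean at most $3\Gamma^2+2/b$. Minkowski's inequality also gives $\mathbb E\Gamma^2\le\Psi^2$. ∎

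*Proof of the upper bound in Theorem 1.* Let $\hat p$ be the Stage 2 average of $O/\bar q$. Given Stage 1, its terms are independent, lie in $[0,2]$ and have mean $p$. A Chernoff bound gives $\Pr(\hat p<p/2)\le e^{-bp/16}\lesssim n^{-2}$.

The quantity $\hat p(\hat\mu-\mu)$ is the average of the centered terms $O(f-\mu)/\bar q$. Since $|\hat\mu-\mu|\le2$,
$$\mathbb E(\hat\mu-\mu)^2\lesssim\frac1{p^2N}\,\mathbb E\,\mathbb E_U\Big[\frac{O(f-\mu)^2}{\bar q}\Big]+\frac1{n^2}.\tag{3}$$

*The last two terms.* We have $\mathbb E_U[O(f-\mu)^2]\le p$. Cauchy–Schwarz against any design also gives
$$\mathbb E_U[O(f-\mu)^2]\le2\,\mathbb E_U[O|f-\mu|]\le2\sqrt{pV}.$$
Since $\bar q\ge1/2$, the right side of (3) is $\lesssim\min\{n,\sqrt{N\kappa}\}/n^2$. The same argument applies to uniform sampling.

*The first term.* Suppose $D(\kappa)<\infty$. Then (2) holds with $m=D(\kappa)+1$ and $\alpha=\kappa/m<1$.

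Let $\Delta=(\tilde\mu-\mu)^2$. Given $k$ positive draws in group 1, its mean is at most $2/(k+1)$. So (1) gives $\mathbb E\Delta\lesssim1/n$.

We have $g\le O\big((f-\mu)^2+\Delta\big)/2$, and $(1+q)/2$ is a design whenever $q$ is. Hence $W\le p(V+\Delta)$. Conversely, $O(f-\mu)^2\le8g+2O\Delta$, so
$$\mathbb E_U[O(f-\mu)^2/\bar q]\le16\,\mathbb E_U[g/\hat q]+4p\Delta.$$
Substituting Proposition 3 into (3) yields
$$\mathbb E(\hat\mu-\mu)^2\lesssim\frac{v+1/n}{\alpha n}+\frac m{n^2}=\frac m{n^2}\Big(\frac{\kappa+1}\kappa+1\Big)\lesssim\frac{D(\kappa)}{n^2}.\qquad∎$$

### 4.5 Discussion

Theorem 1 is a worst-case statement over scores as well as labels. It does not exclude larger gains from adaptivity on a particular dataset. Its constants are large, and we do not claim that SPLIT is computationally efficient. For $v<1/n$, the upper bound at $v=1/n$ still holds, but we do not claim that it is tight.

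## 5 Evaluation

Our evaluation is analytic. We compute $D$ for specific families and then compare ABae with the optimum.

### 5.1 General Families

**Proposition 4.** *If the filters have VC dimension $d\le\infty$, then for all $\kappa\ge1$,*
$$\kappa+\sqrt{d\kappa}\ \lesssim\ D(\kappa)\ \lesssim\ \kappa+d.$$

*Proof.* Let $R$ be uniform on $d$ shattered points, and let $m=\lfloor\sqrt{d\kappa}\rfloor$. Every sample of size $m$ lies in a filter of mass at most $m/d\le\kappa/m$, so $D(\kappa)\ge m$. If $d=\infty$, use arbitrarily large shattered sets.

For the upper bound, the expected largest gap between empirical and true mass over a class of VC dimension $d$ is $\lesssim\sqrt{d/m}$ [20, Theorem 8.3.23]. Hence $\operatorname{fit}(R,m,\kappa/m)\le\kappa/m+O(\sqrt{d/m})$. ∎

So $D(\kappa)$ is comparable to $\kappa$ exactly when $\kappa\gtrsim d$. Below this threshold, VC dimension does not determine the price: the maximum and minimum families attain the two ends of the range.

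### 5.2 Selecting and Combining Proxies

**Theorem 2.** *Table 1 holds, up to absolute constants, for all $\kappa\ge1$ and $M\ge1$ (with $M\ge2$ for products).*

*Proof.* Write $\alpha=\kappa/m$, and restrict all filters to the support of $R$. Recall that $D(\kappa)\ge\lfloor\kappa\rfloor$.

**Selection.** Let $\lambda=\ln(e+\kappa^{-1}\ln M)$. Each proxy has a largest filter of mass at most $\alpha$. Its sample count $Y_i$ is binomial with mean at most $\kappa$. By Jensen's inequality,
$$\lambda\,\mathbb E\max_iY_i\le\ln M+\kappa(e^\lambda-1)\le2\ln M+2\kappa.$$
So a fit above $\theta$ forces $m\lesssim\kappa+\lambda^{-1}\ln M$. This includes the case of one proxy.

Conversely, let $m=\lfloor\lambda^{-1}\ln M\rfloor$. We may assume $m>\kappa$. Give the scores independent Bernoulli$(\alpha)$ coordinates. Each filter $\{z_i\ge1\}$ then contains the whole sample independently, with probability $\alpha^m\ge e^{-\lambda m}\ge1/M$. The fit is at least $1-1/e$.

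**Maximum.** The $M$ unit vectors are shattered, so Proposition 4 gives the lower bound.

A filter is a union $A_1\cup\dots\cup A_M$, where $A_i$ comes from a chain of sets determined by coordinate $i$. Suppose a filter of mass at most $\alpha$ contains $k$ sample points. We may replace all but $k$ of the $A_i$ by $\emptyset$ and still cover those points.

We round this filter to one of few possibilities. Start with $B_0=\emptyset$. For $i=1,\dots,M$, put
$$c_i=\big\lceil k\,R(A_i\setminus B_{i-1})/\alpha\big\rceil,\qquad B_i=B_{i-1}\cup A_i',$$
where $A_i'$ is the largest set in chain $i$ with $R(A_i'\setminus B_{i-1})\le c_i\alpha/k$.

Since $A_i'\supseteq A_i$, the sets $A_i\setminus B_{i-1}$ are disjoint. At most $k$ of the $c_i$ are nonzero, so $\sum c_i\le2k$. Thus $B_M$ contains the $k$ points, has mass at most $2\alpha$, and is determined by $(c_i)$.

There are at most $\binom{M+k}k\binom{3k}k\le(8e(M+k)/k)^k$ such vectors. A fixed set of mass at most $2\alpha$ contains $k$ sample points with probability at most $(2e\kappa/k)^k$. The best filter therefore contains $k$ points with probability at most
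$$\big(16e^2\kappa(M+k)/k^2\big)^k.$$
This is at most $2^{-k}$ for $k\ge500(\kappa+\sqrt{M\kappa})$. Summing over $k$ gives $m\cdot\operatorname{fit}\lesssim\kappa+\sqrt{M\kappa}$.

**Minimum.** Each point of a shattered set must be its strict minimum in some coordinate. So $d\le M$, and Proposition 4 gives the upper bound.

For $M\ge2$, let $m=\lfloor M/2\rfloor$. Let $R$ be uniform on $m^2$ points $y_{j,t}$, with $1\le j,t\le m$. Coordinates $2j-1$ and $2j$ of $y_{j,t}$ are $t/m$ and $1-t/m$, and all others are $1$. For any $t_1,\dots,t_m$, the set $\{y_{j,t_j}\}_j$ is a filter of mass $1/m$. It can catch one sample point for each index $j$ that occurs, so the fit is at least $1-1/e$.

**Logistic regression.** Filters are halfspaces, so $d\le M+1$. For $M\ge2$, let $m=\lfloor M/2\rfloor$, and let $R$ be uniform on $m^2$ points of the curve $(t,t^2,\dots,t^M)$. The halfspace $\prod_{i\le m}(t-t_i)^2\le0$ contains exactly the sampled points. Its mass is at most $1/m$, so the fit is $1$.

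**Product.** Consider the points with first two coordinates $(t/d,1-t/d)$, for $1\le t\le d$, and any set $E$ of indices. Put $\varphi_2(1-t/d)=4^{-t}$. Put $\varphi_1(t/d)=4^{t-d}$ for $t\in E$, and half of that otherwise. Both maps extend to nondecreasing functions, and we set any other $\varphi_i$ to $1$. The product is $4^{-d}$ on $E$ and smaller off $E$. So the VC dimension is infinite, and Proposition 4 applies. ∎

### 5.3 Comparison with ABae

A *select-then-stratify* procedure draws a uniform pilot, possibly empty, and commits to one proxy. It then forms $K$ equal quantile strata, breaking ties at random. Each later draw is uniform in a stratum of its choice. It makes at most $N$ draws and may use any estimator. This models ABae with proxy selection, when draws are made with replacement.

**Proposition 5.** *Consider selection among $M$ proxies, with $n\ge1$, $v=1/n$, $N\ge3n^2$ and $\log_2M\le\sqrt n$. For each $K$, every select-then-stratify procedure has worst-case MSE*
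$$\gtrsim\frac1{Kn}+\frac{\ln M}{n^2},\qquad\text{whereas}\qquad\mathrm{MSE}^*\asymp\frac1{n^2}\Big(1+\frac{\ln M}{\ln(e+\ln M)}\Big).$$

*Proof.* The second formula follows from Theorems 1 and 2. For the first, we use datasets of $L$ large, equal blocks. A nonfiller block has two halves, with $f=1$ and $f=-1$. In an *active* block a fair coin makes one half positive, and the other nonfiller blocks are negative. The coin of an untouched block remains fair given the transcript.

*First term.* Take $L=2KN$, with $a=\lceil4Kn\rceil$ active blocks. Every proxy equals $1$ on these blocks and $0$ elsewhere. Then $p\ge\rho$ and $V\le a/L\le3\rho\le1/n$.

A draw hits a given block with probability at most $K/L$, so each block stays untouched with probability at least $1/2$. The answer is the average of the $a$ signs. The MSE is therefore at least $1/(2a)$.

*Second term.* Take $L=12N$, including $P=\lceil12n\rceil$ filler blocks with $O=1$ and $f=0$. Set aside $a=\lfloor\log_2M\rfloor$ couples of other blocks. The proxies are the indicators of the $2^a$ ways to choose one block per couple, repeated as needed. A uniformly random choice is active.

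Then $p\ge\rho$ and $|\mu|\le a/(2P)$. The design of Section 4.3 gives $V\le4a^2/(PL)+2\mu^2\le1/n$.

The pilot misses a given couple with probability at least $5/6$. In that case, the chosen proxy scores its active block $0$ with probability $1/2$. At least half of all records have score $0$. So, with probability tending to one as the blocks grow, this block makes up at most a $3/L$ fraction of every stratum. Later draws then miss it with probability at least $3/4$.

For large blocks, at least $a/4$ active blocks are thus untouched in expectation. Each contributes variance $(2P+a)^{-2}\gtrsim n^{-2}$. ∎

With $K$ fixed, the gap is a factor of at least order $n$, even for one proxy. No choice of $K$ removes the factor $\log\log M$ lost by committing.

## 6 Related Work

**Proxies.** The closest work is ABae [1] and its technical report [2], which prove an upper bound for a given stratification. Later systems treat streams [3] and joins [4]. Walenz et al. [5] train a classifier on a pilot and optimize strata along its ranking. Adaptive samplers for classifier evaluation recalibrate a score as labels arrive [6, 7]. We know of no earlier minimax characterization for a general family of proxies.

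**Adaptive sampling.** Ryu and Boyd [8] and Delyon and Portier [9] asymptotically match the best variance in a parametric family of proposals. Carpentier, Munos and Antos [10] bound the regret against optimal allocation on fixed strata. Carpentier and Munos [11] study how that regret depends on the number of strata. These results have sharp leading constants, which ours does not. Heinrich [12] bounds the adaptive and nonadaptive errors of mean computation in mixed-norm spaces, where the rows act as fixed strata. Theorem 1 instead covers arbitrary overlapping families, with matching bounds for each.

**Learning theory.** The overfitting number is a localized fixed point, in the spirit of local Rademacher complexities [13]. SPLIT solves a relaxed minimum-volume-set problem [14]. Its analysis is a hybrid argument [15], and its simulated draws resemble random playout [16]. Moving records between levels adapts martingale boosting [17], and the square-root potential is that of Kearns and Mansour [18]. Mixing a design with the uniform density is Hesterberg's defensive sampling [19].

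## 7 Conclusion

For bounded `AVG` queries with $v\ge1/n$, the worst-case cost of an unknown proxy is set by how large a random sample the proxy family can overfit. One uniform pilot achieves this cost up to a constant, and no adaptive algorithm avoids it. Selection is cheap, while maxima, minima and regressions have polynomial prices. With products of uncalibrated scores, no algorithm beats uniform sampling by more than a constant in the worst case.
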